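# Minimax rates for shuffled total least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a permutation that links two noisy point clouds when the design and the linear map between them are fixed and unknown. Wang and Sussman bounded the normalized Procrustes quadratic loss of the total least squares (TLS) estimator and left its optimality open. We sharpen their bound and prove minimax lower bounds. The resulting rate is attained by a data least squares estimator and, for isotropic noise under mild conditions, by TLS. For $n$ points in dimension $\log n\ll p\ll n$, isotropic noise, a non-contracting map and a signal-to-noise ratio bounded below, TLS attains the exact minimax loss $(2\sqrt2+o(1))\,\mathrm{snr}^{-1}\sqrt{\log n/p}$.

## 1 Introduction

Keypoints detected in two images, or embeddings computed from two networks, often describe the same entities in an unknown order and in different coordinates. Usually both data sets are noisy. Wang and Sussman [18] describe this situation by the model
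$$Y_1=X+E_1,\qquad Y_2=\Pi^*XR+E_2, \tag{1.1}$$
where the design $X\in\mathbb R^{n\times p}$, the coefficient matrix $R\in\mathbb R^{p\times p}$ and the permutation matrix $\Pi^*$ are unknown, and the noise rows have covariance $\Sigma$.

Their main theorem bounds the Procrustes quadratic loss of the TLS estimator of $\Pi^*$. The bound is never smaller than $4/\mathrm{snr}$, where $\mathrm{snr}=\|X\|_F^2/(n\operatorname{tr}\Sigma)$, so it gives consistency only when $\mathrm{snr}\to\infty$. They suggest that it is close to the minimax rate. We show that $\mathrm{snr}\to\infty$ is indeed necessary when $p=O(\log n)$, but that the minimax rate is smaller in higher dimension.

### 1.1 Contributions

For isotropic noise we prove that the TLS loss is at most of order $\mathrm{snr}^{-1}\min\{1,\sqrt{\log n/p}\}$, up to a factor depending on $\sigma_p(R)$, provided $\mathrm{snr}\gtrsim\sqrt{p/n}$. We then find the minimax rate, with no logarithmic gap, for all $p$ up to a constant fraction of $n$. For orthogonal $R$ and isotropic noise it is
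$$\min\left\{1,\ \frac1{\mathrm{snr}}\min\Big\{1,\sqrt{\frac{\log n}p}\Big\}+\frac1{\mathrm{snr}^2}\sqrt{\frac{\log n}n}\right\}. \tag{1.2}$$
We also identify the exact constant in high dimension. Finally, we show that TLS can be suboptimal under anisotropic noise, where data least squares still attains the minimax rate.

### 1.2 Organization

Section 2 reviews earlier work and Section 3 sets out the problem. Section 4 states and interprets the results, and Section 5 lists what remains open. The proofs are in Appendix A and the lemmas they use are in Appendix B.

## 2 Background and Related Work

We write $\mathcal P_n$ for the permutation matrices, $\mathcal O(p)$ for the orthogonal group, and $\mathrm{St}(m,p)$ for the $m\times p$ matrices with orthonormal columns. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, $\kappa$ is the condition number and $\|\cdot\|$ is the operator norm. All projectors are orthogonal, $P_M$ projects onto the column space of $M$, and $P^\perp=I-P$. Mutual information is $\mathcal I(\cdot\,;\cdot)$. The letters $c,C$ denote positive absolute constants whose values may vary.

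### 2.1 Total least squares and errors-in-variables

TLS [9] finds the smallest correction that brings $Y\in\mathbb R^{n\times2p}$ to rank $p$. The squared size of that correction is
$$T(Y)=\sum_{i>p}\sigma_i^2(Y)=\min_H\|YH\|_F^2,$$
where $H$ ranges over the rank-$p$ projectors of $\mathbb R^{2p}$. Since $\sqrt T$ is the distance to a set, it is 1-Lipschitz in Frobenius norm. Data least squares (DLS) [6] corrects only the input block and is a limiting case of scaled TLS [13].

### 2.2 Latent Permutation Estimation

For $R=I$, Collier and Dalalyan [3] found the minimax row separation for exact recovery. Extensions treat low-rank signals [2] and an unknown scalar affine map [8]. These guarantees depend on the separation between rows. Pananjady, Wainwright and Courtade [14] need no separation and study the prediction error, but their design is observed without noise.

Much more is known for i.i.d. Gaussian designs. With known $R$, recovery thresholds are given in [4], and Wee, Yang, Fan and Mao [19] prove an all-or-nothing transition. With an unknown rotation, Even, Ganassali, Maier and Massoulié [7] bound a transport loss at small noise. Niu, Schramm and Xu [12] obtain exact recovery when the correlation satisfies $\rho^2\gtrsim\max\{\log n/p,\sqrt{\log n/n}\}$. Wang and Hu [17] find sharp thresholds for almost exact recovery, including the cost of the unknown geometry. These results do not control the loss uniformly over fixed designs, whose rows may cluster at any scale. We know of no earlier minimax result for the problem posed in [18].

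## 3 Problem Setting and Evaluation Criteria

### 3.1 Problem Setting and Estimators

**Assumption 1** (Latent design matrix). $\kappa(X)=1$ and $n\ge2p$.

**Assumption 2** (Coefficient matrix). $R$ is invertible. We put $r=\min\{1,\sigma_p(R)\}$.

**Assumption 3** (Noise variables). $E_1$ and $E_2$ are independent, with i.i.d. $N(0,\Sigma)$ rows and $\Sigma\ne0$.

This is the setting of [18] without its notational convention $\sigma_p(R)\le1\le\sigma_1(R)$. With $Y_\Pi=[Y_2|\Pi Y_1]$, the TLS and DLS estimators are
$$\hat\Pi\in\arg\min_{\Pi\in\mathcal P_n}T(Y_\Pi),\qquad \tilde\Pi\in\arg\min_{\Pi\in\mathcal P_n}\|P_{Y_2}^\perp\Pi Y_1\|_F^2 .$$
Neither requires knowledge of $R$ or $\Sigma$.

### 3.2 Evaluation Metric

We use the normalized Procrustes quadratic loss of [18],
$$L(\Pi)=\frac1{\|X\|_F^2}\min_{Q\in\mathcal O(p)}\|\Pi^*X-\Pi XQ\|_F^2\in[0,2].$$
The noise-to-signal ratios of the two point clouds are
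$$\alpha=\frac{np\,\lambda_1(\Sigma)}{\|X\|_F^2},\qquad\beta=\frac{\alpha}{r^2}.$$
For isotropic noise, $\alpha=1/\mathrm{snr}$. Our rates are expressed through
$$\delta_0=\min\Big\{1,\frac{\log n}p\Big\},\qquad\delta=\delta_0+(1+\alpha)\beta\,\frac{\log n}n,\qquad\psi=\min\big\{1,\ \beta\delta+\sqrt{\alpha\beta\delta}\big\}.$$

## 4 Main Results

Assumptions 1–3 hold throughout.

**Theorem 1** (Upper bounds for TLS).

(a) For every $s>0$, with probability at least $1-e^{-s}$,
$$L(\hat\Pi)\le\frac{16\,(1+\sqrt{s/n})^2}{r^2\,\mathrm{snr}}.$$

(b) If $\Sigma$ is a multiple of the identity and $n\ge Cp(\alpha+\alpha^2)$, then with probability at least $1-Ce^{-cn}$,
$$L(\hat\Pi)\le\frac C{r^2\,\mathrm{snr}}\min\Big\{1,\sqrt{\frac{\log n}p}\Big\}.$$

**Theorem 2** (Minimax rate). Let $n\ge Cp$.

(a) With probability at least $1-Ce^{-cn}$,
$$L(\tilde\Pi)\le CK\psi,\qquad K=\min\Big\{\sqrt{1+\beta},\ \frac{\sigma_1(R)}r\sqrt{\kappa(\Sigma)}\Big\}.$$

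(b) Let $\alpha>0$, $r\in(0,1]$ and $\Sigma=\alpha I$. For every estimator $\check\Pi$ with values in $\mathcal P_n$, there are $X$ with $X^TX=nI$, $R\in r\,\mathcal O(p)$ and $\Pi^*$ such that $\Pr(L(\check\Pi)\ge c\psi)\ge1/2$.

Thus $\psi$ is the minimax rate over all $(X,R,\Sigma)$ with given $\alpha$ and $r$ whenever $\beta\le1$. This covers every case in which the bound of [18] is nontrivial. It is the minimax rate at every noise level when $\sigma_1(R)/r$ and $\kappa(\Sigma)$ are bounded.

**Theorem 3** (Exact constant). Let $n\to\infty$ with $p/\log n\to\infty$, $p/n\to0$, $\Sigma=\alpha I$ and $\alpha=O(1)$. Put $\varrho_n=2\sqrt2\,\alpha\sqrt{\log n/p}$. For every fixed $\varepsilon>0$,
$$\sup\Pr\big(L(\hat\Pi)>(1+\varepsilon)\varrho_n\big)\to0,\qquad\inf_{\check\Pi}\sup\Pr\big(L(\check\Pi)>(1-\varepsilon)\varrho_n\big)\to1,$$
where the suprema are over $X^TX=nI$, $\sigma_p(R)\ge1$ and $\Pi^*\in\mathcal P_n$.

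The isotropy condition in Theorem 1(b) cannot be removed.

**Proposition 4.** Let $p$ be even, $C\log n\le p\le n/C$ and $\alpha\le c$. Let $R=\operatorname{diag}(2I_{p/2},I_{p/2})$ and $\Sigma=\alpha\operatorname{diag}(I_{p/2},\frac12I_{p/2})$. There is $X$ with $X^TX=nI$ for which $L(\hat\Pi)\ge c\alpha$ with probability at least $1-Ce^{-cn}$.

On the same instance, Theorem 2(a) gives $L(\tilde\Pi)\le C\alpha\sqrt{\log n/p}$.

We first explain the terms in $\psi$. The term $\beta\delta$ persists when $Y_1$ is noiseless, and its part $\beta\delta_0$ has a counterpart in [14]. The term $\sqrt{\alpha\beta\delta}$ arises because a permutation can align $E_1$ with $E_2$. The same effect produces the separation rate $(p\log n)^{1/4}$ in [3]. The second summand of $\delta$ is the cost of not knowing $R$.

When $r=1$ and the noise is isotropic, $\psi$ has the order (1.2). For orthogonal $R$, uniform consistency is therefore possible exactly when
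$$\mathrm{snr}\gg\sqrt{\delta_0}+(\log n/n)^{1/4}.$$
For $p\gg\log n$ this allows $\mathrm{snr}\to0$, and the boundary has the same order as the Gaussian-design thresholds of [12, 17]. Far above that boundary a Gaussian design is matched exactly, while the worst design still incurs the loss (1.2).

Finally we compare with [18]. With $\|X\|_F^2=np$, the bound stated there is at least $\beta\,(4+32\sqrt{2p}\,\sigma_1(R))$. The last step of its proof replaces $\sqrt{\lambda_1(\Sigma)}$ by $\lambda_1(\Sigma)$. Without that step, the bound has order $\beta+\sigma_1(R)\sqrt{p\alpha}/r^2$. The elementary Theorem 1(a) reduces either expression to order $\beta$. The main gains are the further factor $\sqrt{\log n/p}$ and the matching lower bounds.

## 5 Discussion

We have determined the minimax Procrustes loss in model (1.1) and shown that the optimality of TLS depends on the shape of the noise. We do not know whether the factor $K$ can be removed when $\beta\gg1$ and $R$ or $\Sigma$ is ill conditioned. We also do not know whether TLS attains (1.2) when $\mathrm{snr}\ll\sqrt{p/n}$. The rate for $n<Cp$ and the exact constant for $p=O(\log n)$ remain open. Both estimators optimize over $\mathcal P_n$, and we make no claim about computing them efficiently.

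## Appendix A. Proofs of the Main Results

For the upper bounds, we compare the typical value of the objective at $\Pi$ with its typical value at $\Pi^*$. Most of the noise cancels in this comparison, and only fluctuations enter the union bound. For the lower bounds, we shrink a block of rows until its matching cannot be learned and use the other rows to keep $\kappa(X)=1$. Facts (F1)–(F5) are listed in Appendix B.

Rescale so that $X=\sqrt n\,U$ with $U\in\mathrm{St}(n,p)$, which gives $\lambda_1(\Sigma)=\alpha$. When analyzing $\hat\Pi$ or $\tilde\Pi$, relabel the rows of $Y_2$ so that $\Pi^*=I$. Put
$$M_\Pi=[XR|\Pi X],\quad E_\Pi=[E_2|\Pi E_1],\quad\Delta(\Pi)=T(M_\Pi),\quad d^2(\Pi)=p-\|U^T\Pi U\|_F^2.$$
Unless stated otherwise $t=2n\log n$, so that events of probability $Ce^{-t}$ can be excluded for all $\Pi$ at once.

### A.1 Proof of Theorem 1

(a) The norm $\|E_\Pi\|_F$ does not depend on $\Pi$, and $T(M_I)=0$. Hence
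$$\sqrt{\Delta(\hat\Pi)}\le\sqrt{T(Y_{\hat\Pi})}+\|E_I\|_F\le\sqrt{T(Y_I)}+\|E_I\|_F\le2\|E_I\|_F.$$
By (F1), $\|E_I\|_F\le\sqrt{2n\operatorname{tr}\Sigma}\,(1+\sqrt{s/n})$ with probability at least $1-e^{-s}$. Now apply Lemma 1.

(b) By (a) with $s=n$, we may assume $p>\log n$. Let $\mu_\Pi=\mathbb E\sqrt{T(Y_\Pi)}$. By (F1), a one-sided deviation of $\sqrt{T(Y_\Pi)}$ from $\mu_\Pi$ by $2\sqrt\alpha$ has probability at most $e^{-2}$. Since $2e^{-2}<0.45$, Lemma 2 with $\eta=1/2$ gives, for every $\Pi$,
$$(\mu_\Pi+2\sqrt\alpha)^2\ge(\mu_I-2\sqrt\alpha)_+^2+\Delta(\Pi)/2.$$
A union bound gives $|\sqrt{T(Y_\Pi)}-\mu_\Pi|\le\sqrt{2\alpha t}$ for all $\Pi$, so $\mu_{\hat\Pi}\le\mu_I+2\sqrt{2\alpha t}$. As $\mu_I\le\sqrt{2np\alpha}$, we get $\Delta(\hat\Pi)\le C\alpha(\sqrt{npt}+t)$. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2(a)

Since $K\ge1$, we may assume $\psi<1$. Then $\beta\le\sqrt n$ and $\alpha\beta\delta<1$. Let $P=P_{Y_2}$, which has rank $p$ almost surely. Since $P^\perp Y_2=0$, (F1) gives, with probability at least $1-2e^{-n}$,
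$$\|P^\perp X\|_F\le\|E_2R^{-1}\|_F\le C\sqrt{np\beta},\qquad\|E_1\|_F\le C\sqrt{np\alpha}. \tag{A.1}$$
Optimality gives $\|P^\perp\tilde\Pi X\|_F\le\|P^\perp X\|_F+2\|E_1\|_F$. The triangle inequality for the projectors $P_X$, $P$ and $P_{\Pi X}$ gives $\sqrt n\,d(\Pi)\le\|P^\perp X\|_F+\|P^\perp\Pi X\|_F$. So $L(\tilde\Pi)\le C\beta$ by Lemma 1, which settles the case $p\le\log n$.

Now let $p>\log n$ and $\mathcal D(\Pi)=\|PX\|_F^2-\|P\Pi X\|_F^2$. Lemmas 1 and 3 give
$$L(\tilde\Pi)\le C\frac{1+\beta}{np}\,\mathcal D(\tilde\Pi)_++C\beta\delta. \tag{A.2}$$
We may assume $\mathcal D(\tilde\Pi)>0$. By optimality, at $\Pi=\tilde\Pi$,
$$\mathcal D(\Pi)\le2\langle(\Pi^TP\Pi-P)X,E_1\rangle+\|P\Pi E_1\|_F^2-\|PE_1\|_F^2 .$$

Condition on $E_2$. The law of $\|P\Pi E_1\|_F^2$ does not depend on $\Pi$. By (F2), the last two terms therefore differ by at most $C\alpha(p\sqrt t+t)$ for all $\Pi$. The first term is Gaussian and is at most $C\sqrt{\alpha t}\,\|(\Pi^TP\Pi-P)X\|_F$ for all $\Pi$.

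Let $w=\min\{\|PX\|_F,\|P^\perp X\|_F\}$. When $\mathcal D(\Pi)\ge0$,
$$\|(\Pi^TP\Pi-P)X\|_F\le\min\big\{\|P\Pi X\|_F+\|PX\|_F,\ \|P^\perp\Pi X\|_F+\|P^\perp X\|_F\big\}\le2w+\sqrt{\mathcal D(\Pi)}.$$
It follows that
$$\mathcal D(\tilde\Pi)\le Cw\sqrt{\alpha t}+C\alpha(p\sqrt t+t).$$

If $\beta\le1$, bound $w$ by (A.1). Then (A.2) is at most $C(\sqrt{\alpha\beta\delta}+\alpha\sqrt{\log n/n}+\beta\delta)\le C\psi$.

If $\beta>1$, bound $w$ by Lemma 3(b). Then (A.2) is at most
$$CK\sqrt{\alpha\beta\delta}+C\beta\sqrt{\alpha(1+\alpha)}\Big(\sqrt{\frac{\log n}n}+\frac{\log n}p\Big)+C\beta\delta.$$
The two middle terms are at most $C\sqrt{\alpha\beta\delta}$ and $C(\beta\delta+\alpha\beta\delta)$, respectively. Since $\alpha\beta\delta<1$, the total is at most $CK\psi$. ∎

### A.3 Proof of Theorem 2(b)

Let $m=\lceil n/2\rceil$ and $\tau=c_1\psi$, for a small constant $c_1\le1/2$. Draw $V\in\mathrm{St}(m,p)$, $V'\in\mathrm{St}(n-m,p)$, $Q\in\mathcal O(p)$ and $\Pi\in\mathcal P_m$ independently and uniformly. Set
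$$U=\begin{bmatrix}\sqrt\tau\,V\\ \sqrt{1-\tau}\,V'\end{bmatrix},\qquad R=rQ,\qquad\Pi^*=\operatorname{diag}(\Pi,I). \tag{A.3}$$
It suffices to show that $L(\check\Pi)\ge\tau/16$ with probability at least $1/2$ under this prior.

After division by $\sqrt\alpha$, the first $m$ rows of the data are $A$ and $\Pi B$, where
$$A=\sqrt a\,V+Z_1,\qquad B=\sqrt b\,VQ+Z_2, \tag{A.4}$$
$a=n\tau/\alpha$, $b=n\tau/\beta$, and $Z_1,Z_2$ are standard Gaussian. Call the remaining rows $\mathcal H$. We will use that $\Pi^*$ agrees with a fixed permutation in at least $k$ of the first $m$ rows with probability at most $\binom mk(m-k)!/m!=1/k!$. Let $C_1\ge1$ be the constant of Lemma 4 for $\eta=1/4$.

*Case $p\ge C_1\log n$.* The rows of $B$ are exchangeable, so $\Pi B$ is independent of $\Pi$. Hence
$$\mathcal I(\Pi;Y_1,Y_2)=\mathcal I(\Pi;\Pi B\mid A,\mathcal H)\le\mathcal I(\Pi B;\Pi,A,\mathcal H)=\mathcal I(B;A,\mathcal H).$$
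Lemma 6(a), applied to the lower block, gives $\mathcal I(Q;\mathcal H)\le Cnp/(\beta(1+\alpha))$. Lemma 6(b) then gives
$$\begin{aligned}\mathcal I(\Pi;Y_1,Y_2)&\le C+C\frac{n\tau}\beta\min\Big\{1,\frac\tau\alpha\Big\}\min\Big\{p,\frac n{\beta(1+\alpha)}\Big\}\\&\le C+Cn\log n\,\min\Big\{\frac\tau{\beta\delta},\frac{\tau^2}{\alpha\beta\delta}\Big\}\le C+Cc_1n\log n.\end{aligned}$$
Apply (F4) with the product of the marginals as reference law and $q=1/\lceil m/2\rceil!$. For small $c_1$, with probability at least $3/4$ the estimator errs in at least half of the first $m$ rows. Lemma 4, applied to $S=\Pi^{*T}\check\Pi$, then gives $3\sqrt{L(\check\Pi)}\ge\frac34\sqrt\tau$ with probability at least $3/4-1/n$.

*Case $p<C_1\log n$.* Reveal $V,V',Q$ to the estimator. Since $\psi\le4\beta$, (F5) bounds the total information about $\Pi$ by $bp/2\le2c_1np$.

Replace $\check\Pi$ by the nearest permutation of the form $\operatorname{diag}(\Pi',I)$ in the pseudometric $\min_O\|\Pi_1U-\Pi_2UO\|_F$. The new loss $L'$ is at most $4L(\check\Pi)$. With $S=\Pi^T\Pi'$,
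$$pL'=\min_{O\in\mathcal O(p)}\big\{\tau\|V-SVO\|_F^2+(1-\tau)\|I-O\|_F^2\big\}\ge\tfrac\tau2\|V-SV\|_F^2=\tau\big(p-\langle V,SV\rangle\big).$$

If $\Pi$ were independent of everything the estimator sees, $S$ would be uniform and independent of $V$. For fixed $S$, the function $\langle V,SV\rangle$ is $2\sqrt p$-Lipschitz and has mean $p\operatorname{tr}S/m$. By (F3), the event $L'\le\tau/4$ would then have probability at most $1/\lceil m/2\rceil!+e^{-cmp}\le e^{-cnp}$. By (F4), its actual probability is at most $1/4$ for small $c_1$. ∎

### A.4 Proof of Theorem 3

Constants in this proof may depend on $\sup\alpha$. All $o(\cdot)$ terms are uniform in the parameters and in $\Pi$.

*Upper bound.* Take $t=n\log n$ and $\omega=\alpha\sqrt{2npt}$. Then $n!\,e^{-t}\to0$ and $p+\sqrt t=o(\sqrt{np})$. Fix $\Pi$ and drop it from the notation for $M$, $E$ and $\Delta$. Let $H_0$ attain $T(M)$, and put $\mathcal R(E)=\|(M+E)H_0\|_F^2-T(M+E)$. The estimator minimizes
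$$F_\Pi:=T(Y_\Pi)-\tfrac12\|E\|_F^2=\Delta+2\langle MH_0,E\rangle+\big(\|EH_0\|_F^2-\tfrac12\|E\|_F^2\big)-\mathcal R(E).$$

The second term is $N(0,4\alpha\Delta)$. Outside probability $2e^{-t}$, its size is at most $C\sqrt{\alpha t\Delta}=o(\Delta+\omega)$.

The third term has variance $np\alpha^2=o(\omega^2)$ and moment generating function $(1-\alpha^2\lambda^2)^{-np/2}$. By Chernoff's bound it is at least $-\omega-\alpha t$ outside probability $e^{-t}$.

For the last term, let $H$ attain $T(M+E)$ and put
$$x=\|MH\|_F\ge\sqrt\Delta,\qquad y(E)=\|P_ME\|_F+n^{-1/2}\|E^TE-n\alpha I\|_F.$$
By Lemma 1, $M^TM\succeq nH_0^\perp$, so $\|H-H_0\|_F\le x\sqrt{2/n}$. Expanding $\|(M+E)H\|_F^2\le\|(M+E)H_0\|_F^2$ gives $x^2\le\Delta+4xy$, hence $x\le\sqrt\Delta+4y$. On the ball $\|E\|\le5\sqrt{\alpha n}$ we therefore have, almost everywhere,
$$\|\nabla\mathcal R\|_F=2\|(M+E)(H_0-H)\|_F\le C(\sqrt\Delta+y).$$

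Let $\bar E$ be the Frobenius projection of $E$ onto this ball, a 1-Lipschitz map. Since $\|E_\Pi\|^2\le\|E_1\|^2+\|E_2\|^2$, we have $\bar E_\Pi=E_\Pi$ for all $\Pi$ with probability tending to one. The function $y(\bar E)$ is $C$-Lipschitz in $E$. Its median is at most $C\sqrt\alpha\,p$, because $\mathbb E\,y(E)^2\le C\alpha p^2$. Applying (F1) first to $y(\bar E)$ and then to $\mathcal R(\bar E)$ gives
$$\|\mathcal R(\bar E)-\mathbb E\mathcal R(\bar E)\|_{L^t}\le C\sqrt{\alpha t}\,\big(\sqrt\Delta+\sqrt\alpha(p+\sqrt t)\big)=o(\Delta+\omega).$$
By Markov's inequality, the deviation is $o(\Delta+\omega)$ outside probability $e^{-t}$.

Put $\mu_\Pi=\Delta-\mathbb E\mathcal R(\bar E)$. We have shown that each of the following holds with probability $1-o(1)$:

1. For any one fixed $\Pi$, $F_\Pi=\mu_\Pi+o(\Delta(\Pi)+\omega)$.
2. For all $\Pi$ simultaneously, $F_\Pi\ge\mu_\Pi-\omega-o(\Delta(\Pi)+\omega)$.

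The first statement and Lemma 2, with $\eta\to0$ slowly, give $\mu_\Pi-\mu_I\ge(1-o(1))\Delta(\Pi)-o(\omega)$. The second statement and $F_{\hat\Pi}\le F_I$ then give $\Delta(\hat\Pi)\le(1+o(1))\omega$. Since $2\omega/(np)=\varrho_n$, Lemma 1 proves the upper bound.

*Lower bound.* Fix a small $\eta>0$. Use (A.3) and (A.4) with $R=Q=I$ and $m=\lfloor(1-\eta)n\rfloor$. Then $a=b$, and $\mathcal H$ is independent of $(\Pi,A,B)$. Choose $\tau$ so that $\rho=a/(a+m)$ satisfies $p\rho^2=2(1-\eta)\log n$. Then $\rho\to0$ and $2\tau=(1+o(1))(1-\eta)^{3/2}\varrho_n\to0$.

Let $\mathbb G$ be the law obtained by giving $V$ i.i.d. $N(0,1/m)$ entries. Under both laws, $A-B$ is pure noise independent of $A+B$. By Lemma 6(c) with $s=2a$, the divergence of the true law of $(\Pi,A,B,\mathcal H)$ from $\mathbb G$ is $O(1+mp\rho^4)=o(n\log n)$.

Under $\mathbb G$, matched entries are independent Gaussian pairs with correlation $\rho$. We need an exponential form of the impossibility of partial recovery (compare [19]), which follows from the usual change-of-measure converse.

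Fix a set $\mathcal S$ of $k=\lceil\eta m\rceil$ rows. Let $\mathbb G'$ replace these rows of $\Pi B$ by fresh independent ones, and let $\Lambda=d\mathbb G/d\mathbb G'$. Under $\mathbb G'$, given the data and the other rows of $\Pi$, all $k!$ completions of $\Pi$ are equally likely. So for every $h$,
$$\mathbb G(\check\Pi\text{ is correct on }\mathcal S)\le e^h/k!+\mathbb G(\Lambda>e^h).$$

Under $\mathbb G$, $\log\Lambda$ is a sum of $kp$ independent copies of $-\frac12\log(1-\rho^2)+\frac\rho2(g_1^2-g_2^2)$, with $g_1,g_2$ independent standard normal. For fixed $\lambda>0$ this gives
$$\log\mathbb E_{\mathbb G}\Lambda^\lambda=(1+o(1))\,\lambda(1+\lambda)(1-\eta)\,k\log n.$$
Take $\lambda=\eta/2$ and $h=(1-\eta/4)k\log n$. Both terms above are then at most $e^{-c_\eta n\log n}$, and a bound of this form survives a union over the at most $2^m$ sets $\mathcal S$.

By (F4), under the true law, $\check\Pi$ errs in at least $(1-\eta)m$ of the first $m$ rows with probability tending to one. Lemma 4 gives $L(\check\Pi)\ge(1-o(1))\,\tau\,(\sqrt{2(1-\eta)}-\eta)^2$. Taking $\eta$ small in terms of $\varepsilon$ finishes the proof. ∎

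### A.5 Proof of Proposition 4

Let $\eta$ be a small constant, $\alpha\le\eta^2$ and $\tau=\eta\alpha$. For each $j\le p/2$, give $U$ the three rows $\sqrt{1-\tau}\,e_j$, $e_{j+p/2}$ and $\sqrt\tau\,e_j$. All other rows are zero. Let $\Sigma_+=\operatorname{diag}(\Sigma,\Sigma)$.

With probability at least $1-Ce^{-cn}$, for all $\Pi$,
$$\|P_{M_\Pi}E_\Pi\|_F\le\eta\sqrt{np\alpha},\qquad\|E_\Pi^TE_\Pi-n\Sigma_+\|_F\le\eta\alpha n\sqrt p.$$
Indeed, (F1) bounds the first quantity by $\sqrt\alpha(2p+\sqrt{2t})$. Given $E_2$, it bounds $\|E_2^T\Pi E_1\|_F$ by $\sqrt\alpha\|E_2\|(p+\sqrt{2t})$. The diagonal blocks do not depend on $\Pi$ and are controlled by (F2). Consequently, for every rank-$p$ projector $H$, with $x=\|M_\Pi H\|_F$,
$$\big|\,\|Y_\Pi H\|_F^2-x^2-n\langle\Sigma_+,H\rangle\big|\le x^2/2+2\eta np\alpha. \tag{A.5}$$

For $Q\in\mathcal O(p)$, let $H_Q$ project onto the kernel of $[R|Q^T]$. Its diagonal blocks are $(I+R^2)^{-1}$ and $QR^2(I+R^2)^{-1}Q^T$. Writing $Q_{21}$ for the lower left quarter of $Q$, we get
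$$\langle\Sigma_+,H_Q\rangle=h-\tfrac3{20}\alpha\|Q_{21}\|_F^2,\qquad h:=\langle\Sigma_+,H_I\rangle\le p\alpha.$$
Also $\|M_\Pi-X[R|Q^T]\|_F=\sqrt n\,\|U-\Pi UQ\|_F$.

Let $\Pi_1$ exchange the first two rows of each triple, and let $Q_1$ exchange the two halves of the coordinates. Then $\|U-\Pi_1UQ_1\|_F^2\le2p\tau$. By (A.5) with $H=H_{Q_1}$,
$$T(Y_{\hat\Pi})\le T(Y_{\Pi_1})\le nh-(\tfrac3{40}-5\eta)np\alpha. \tag{A.6}$$

Suppose that $L(\hat\Pi)\le\eta\tau$, attained at $Q$. For $j\le p/2$, the row $\sqrt\tau\,Qe_j$ of $UQ^T$ is at distance at least $\sqrt\tau\|Q_{21}e_j\|$ from every row of $U$. So $\|Q_{21}\|_F^2\le\eta p$.

Let $H$ attain $T(Y_{\hat\Pi})$. By (A.5) and (A.6), $x^2\le Cnp\alpha$. The nonzero singular values of $[R|Q^T]$ are at least one, so $\|H-H_Q\|_F\le C\sqrt{p\alpha}\le C\eta\sqrt p$. Now (A.5) gives $T(Y_{\hat\Pi})\ge nh-C\eta np\alpha$, which contradicts (A.6) for small $\eta$. Hence $L(\hat\Pi)>\eta^2\alpha$. ∎

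## Appendix B. Technical Lemmas

We use the following standard facts. Lipschitz constants refer to the Frobenius norm.

**(F1)** An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr(f>\mathbb Ef+\ell\sqrt{2s})\le e^{-s}$. For locally Lipschitz $f$ and $q\ge2$, $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\||\nabla f|\|_{L^q}$ [5, 15].

**(F2)** For $a_i\ge0$ and independent standard normal $g_i$, $|\sum a_i(g_i^2-1)|\le2\|a\|_2\sqrt s+2\|a\|_\infty s$ [11]. The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+\sqrt{2s}$ of $\sqrt m$ [5]. Each statement holds with probability at least $1-2e^{-s}$.

**(F3)** The group $SO(m)$ has Ricci curvature $(m-2)/4$. By the Bakry–Émery criterion [1], for $m\ge3$ an $\ell$-Lipschitz function of a uniform element satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{C\ell^2/m}$. The same holds on $\mathrm{St}(m,p)$ for $p<m$, and on products, with the smaller $m$. If $m\ge4$ and the measure is tilted by $e^\phi$ with $\operatorname{Hess}\phi\preceq m/10$, then $\operatorname{Var}f\le C\ell^2/m$.

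**(F4)** (Fano) If $\mathbb Q(\mathcal A)\le q<1$, then $\mathbb P(\mathcal A)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/\log(1/q)$.

**(F5)** If $B_u=\sqrt u\,\Xi+Z$ with $Z$ standard Gaussian and independent of $\Xi$, then [10]
$$\mathcal I(\Xi;B_b)=\tfrac12\int_0^b\mathbb E\|\Xi-\mathbb E[\Xi|B_u]\|_F^2\,du\le\tfrac b2\,\mathbb E\|\Xi\|_F^2.$$

**Lemma 1.** Let $s_i$ and $s_i^*$ be the singular values of $M_\Pi$ and $M_I$. Then
$$L(\Pi)\le\frac{2\Delta(\Pi)}{npr^2},\qquad L(\Pi)\le\frac{2d^2(\Pi)}p.$$
Moreover $s_{p+1}^2\le n\le s_p^2$, $s_i\le s_i^*$ for $i\le p$, and $\sum_{i\le p}(s_i^{*2}-s_i^2)=\Delta(\Pi)$.

*Proof.* Let $c_j\in[0,1]$ be the singular values of $U^T\Pi U$. Then $pL=2\sum(1-c_j)\le2d^2$. The squared singular values of $[U|\Pi U]$ are $1\pm c_j$, and $M_\Pi=\sqrt n\,[U|\Pi U]\operatorname{diag}(R,I)$. So $\Delta\ge nr^2\sum(1-c_j)$.

The bounds on $s_i$ follow from Weyl's inequalities for $M_\Pi M_\Pi^T=nURR^TU^T+nP_{\Pi U}$, because $s_i^{*2}=n\sigma_i^2(R)+n$ for $i\le p$. The last identity follows from $\|M_\Pi\|_F=\|M_I\|_F$. ∎

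**Lemma 2.** For $\eta\in(0,1)$ there is $C_\eta$ such that the following holds when $n\ge C_\eta p(\alpha+\alpha^2)$. For each $\Pi$ there are coupled matrices $E',E''$, each with i.i.d. $N(0,\alpha)$ entries, such that $\|E'\|_F=\|E''\|_F$ and
$$\Pr\big(T(M_\Pi+E')\ge T(M_I+E'')+(1-\eta)\Delta(\Pi)\big)\ge0.45.$$

*Proof.* Let $D,D',D^*$ be the $n\times2p$ diagonal matrices with diagonals
$$(s_1,\dots,s_p,0,\dots,0),\qquad(0,\dots,0,s_{p+1},\dots,s_{2p}),\qquad(s_1^*,\dots,s_p^*,0,\dots,0).$$
By orthogonal invariance, it suffices to compare $T(D+D'+E)$ with $T(D^*+E)$ for a single Gaussian matrix $E$. They are equal if $\Delta=0$, so assume $\Delta>0$.

Fix a small $\epsilon>0$. Let $\mathcal E$ be the event that the first $2p$ rows of $E$ have operator norm at most $\epsilon\sqrt n$ and that $\|E^TE-n\alpha I\|\le\epsilon n$. By (F2), $\Pr(\mathcal E)\ge0.9$ for large $C_\eta$. On $\mathcal E$, the matrix $G=(D+E)^T(D+E)$ satisfies
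$$(1-\epsilon)D^TD-2\epsilon nI\preceq G-n\alpha I\preceq(1+\epsilon)D^TD+2\epsilon nI.$$
Let $H$ project onto the bottom $p$ eigenvectors of $G$, and let $H_0$ project onto the last $p$ coordinates. Since $D^TD\succeq nH_0^\perp$ and $D$ has rank $p$,
$$\lambda_p(G)-\lambda_{p+1}(G)\ge(1-5\epsilon)n,\qquad\|H_0H^\perp\|^2=\|H_0^\perp H\|^2\le5\epsilon.$$

Use $H$ as a candidate for $D^*+E$. Since $\sum_{i\le p}(s_i^*-s_i)\le\Delta/(2\sqrt n)$,
$$T(D^*+E)-T(D+E)\le\sum_{i\le p}(s_i^{*2}-s_i^2)H_{ii}+2\sum_{i\le p}(s_i^*-s_i)(EH)_{ii}\le6\epsilon\Delta. \tag{B.1}$$

Next take any rank-$p$ projector $H'$, and define $u\ge0$ by $\|H-H'\|_F^2=2u^2\Delta/n$. Since $D^TD'=0$,
$$\|(D+D'+E)H'\|_F^2=\langle G,H'\rangle+\|D'H'\|_F^2+2\langle D',EH'\rangle.$$
We bound the three terms in turn.

- The eigenvalue gap gives $\langle G,H'\rangle\ge T(D+E)+(1-5\epsilon)u^2\Delta$. This is the curvature inequality of [16], and it follows from $\langle G,H'-H\rangle=\langle GH^\perp,H'\rangle-\langle GH,H'^\perp\rangle$.
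- We have $\|D'H'\|_F^2=\Delta-\|D'H'^\perp\|_F^2$, where $\|D'H'^\perp\|_F\le\|D'H^\perp\|_F+\sqrt n\,\|HH'^\perp\|_F\le(\sqrt{5\epsilon}+u)\sqrt\Delta$.
- By Cauchy–Schwarz, $2\langle D',E(H'-H)\rangle\ge-3\epsilon u\Delta$.

Therefore
$$T(D+D'+E)\ge T(D+E)+2\langle D',EH\rangle+\Delta\inf_{u\ge0}\Big\{(1-5\epsilon)u^2+\big(1-(u+\sqrt{5\epsilon})^2\big)_+-3\epsilon u\Big\}.$$
The infimum tends to $1$ as $\epsilon\to0$.

Negating rows $p+1,\dots,2p$ of $E$ preserves its law, the event $\mathcal E$ and the matrix $G$, and it negates $\langle D',EH\rangle$. So with probability at least $0.45$, $\mathcal E$ holds and $\langle D',EH\rangle\ge0$. Combine this with (B.1) and take $\epsilon$ small. ∎

**Lemma 3.** Let $n\ge Cp$ and $\beta\le\sqrt n$, and let $P$ and $\mathcal D$ be as in A.2. With probability at least $1-Ce^{-cn}$:

(a) For all $\Pi$, $\ \mathcal D(\Pi)\ge\dfrac{c\,n\,d^2(\Pi)}{1+\beta}-C\min\{1,\beta\}\,t\,(1+\beta p/n)$.

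(b) $\|PX\|_F\le C\big(K\sqrt{np/\beta}+p+\sqrt t\big)$.

*Proof.* Let $\nu_j\le\beta$ be the eigenvalues of $R^{-T}\Sigma R^{-1}$. Put $\theta_j=1/(1+\nu_j)$ and $\Theta=\operatorname{diag}(\theta_j)$. The claims are unchanged if the columns of $U$ are rotated. After such a rotation and a rescaling of the columns of $Y_2R^{-1}$, we have $P=P_W$ with
$$W=U\Theta^{1/2}+n^{-1/2}Z(I-\Theta)^{1/2},$$
where $Z$ is standard Gaussian. Since $\|W^TW-I\|\le2\|U^TZ\|/\sqrt n+\|Z^TZ/n-I\|$, (F2) gives $\sigma_p(W)\ge1/2$ with probability at least $1-Ce^{-cn}$.

On this event, $\|PX\|_F\le2\sqrt{n\operatorname{tr}\Theta}+2\|Z^TU\|_F$. Also $\theta_j\le\sigma_1^2(R)\kappa(\Sigma)/(r^2\beta)$, and trivially $\|PX\|_F\le\sqrt{np}$. Together with (F1), these bounds prove (b).

*The mean of $P$.* We claim that
$$\mathbb EP=\zeta I+U\operatorname{diag}(b_j)U^T\quad\text{with }b_j\ge c\theta_j. \tag{B.2}$$
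For this step we may take $U$ to be the first $p$ coordinate vectors and, by continuity, all $\theta_j<1$. Sign changes and rotations of the last $n-p$ rows give the stated form.

Fix $j\le p$. Row $j$ of $W$ is $\sqrt{\theta_j}\,e_j+\xi$, where $\xi$ is its noise. Let $P^\circ$ be the projector obtained when this row is replaced by $\xi$. By exchangeability, $\mathbb EP^\circ_{jj}=\mathbb EP^\circ_{nn}$. Only one column has changed, so $P-P^\circ$ is a difference of two rank-one projectors. Summing its last $n-p$ diagonal entries gives $|\zeta-\mathbb EP^\circ_{nn}|\le1/(n-p)$. Thus $b_j\ge\mathbb E(P_{jj}-P^\circ_{jj})-2/n$.

Let $S$ be the Gram matrix of the other rows, and put
$$q=\xi^TS^{-1}\xi,\qquad y=\theta_j(S^{-1})_{jj},\qquad z=2\sqrt{\theta_j}\,(S^{-1}\xi)_j.$$
Then $z^2\le4qy$. By the Sherman–Morrison formula, $P_{jj}-P^\circ_{jj}=(1+q)^{-1}-(1+q+y+z)^{-1}$. Its average over $\pm\xi$ is
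$$\frac{y(1+q+y)-z^2}{(1+q)\big((1+q+y)^2-z^2\big)}.$$
If $q\le1/6$ and $S_{jj}\le2$, this is at least $cy/(1+y)\ge c\theta_j$. By (F2) both conditions hold outside probability $Ce^{-cn}$, since $S$ dominates the Gram matrix of the last $n-p$ rows. Hence $b_j\ge c\theta_j-C/n$. As $\theta_j\ge1/(1+\sqrt n)$, this proves (B.2).

*Fluctuations.* Let $g$ be the Frobenius projection of $2W$ onto the unit ball of the operator norm. It is $\ell$-Lipschitz in $Z$, with $\ell^2=4\min\{1,\beta\}/n$. We have $gg^T\preceq4WW^T$, and $gg^T=P$ when $\sigma_p(W)\ge1/2$. The matrix $\mathbb Egg^T$ has the same symmetries as $\mathbb EP$ and lies within $Ce^{-cn}$ of it, so it also satisfies (B.2).

Fix $\Pi$ and let $J=P_{\Pi U}-P_U$. Then $\operatorname{tr}J=0$, $\|J\|\le1$ and $\operatorname{tr}J^2=2d^2$. The matrix $U^TJ^2U=-U^TJU$ is positive semidefinite with trace $d^2$. Put
$$\Gamma=\langle\Theta,U^TJ^2U\rangle\ge\frac{d^2}{1+\beta},\qquad f=\langle gg^T,J\rangle,\qquad h=\|Jg\|_F.$$
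By (B.2), $\mathbb Ef\le-c\Gamma$. Since $\mathbb EWW^T\preceq U\Theta U^T+(p/n)I$, we have $\mathbb Eh^2\le C\Gamma(1+\beta p/n)$. Moreover $h$ is $\ell$-Lipschitz and $|\nabla f|\le2\ell h$. Applying (F1) to $h$ and then to $f$ gives
$$\|f-\mathbb Ef\|_{L^t}\le C\ell\sqrt{t\,\mathbb Eh^2}+C\ell^2t.$$
Outside probability $e^{-t}$, therefore, $f\le-c\Gamma/2+C\ell^2t(1+\beta p/n)$. Since $\mathcal D(\Pi)=-n\langle P,J\rangle$, a union bound proves (a). ∎

**Lemma 4.** For $\eta\in(0,1/4]$ there is $C_\eta$ with the following property. Let $U$ be as in (A.3), with $\tau\le1/2$, $\eta n\le n-m\le m$ and $C_\eta\log n\le p\le n/C_\eta$. With probability at least $1-1/n$, every $S\in\mathcal P_n$ satisfies
$$\frac{1+2\sqrt\tau}{\sqrt p}\min_{O\in\mathcal O(p)}\|U-SUO\|_F\ge\sqrt\tau\,\big(\sqrt{2k/m}-\eta\big),$$
where $k$ is the number of rows among the first $m$ in which $S$ differs from $I$.

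*Proof.* Let $\epsilon=\eta/4$. By symmetry, $\mathbb EU^TSU=\phi_SI$ with $\phi_S\in[0,1]$. The map $(V,V')\mapsto U^TSU$ is 2-Lipschitz. Apply (F3) to its entries, then to its distance from the mean, and take a union bound. This gives, for all $S$,
$$\|U^TSU-\phi_SI\|_F\le C(p+\sqrt t)/\sqrt{\eta n}\le\epsilon\sqrt p.$$

Let $u_i$ denote the rows of $U$, and take $i\le m$ and $j\ne i$. If $j\le m$, then $\|u_i-u_j\|$ is $\sqrt{2\tau}$-Lipschitz with second moment $2\tau p/m$. If $j>m$, it is 1-Lipschitz with second moment at least $p/m$. By (F3), all these distances are at least $(1-\epsilon)\sqrt{2\tau p/m}$ outside probability $Cn^2e^{-c\eta^3p}$.

Suppose both events hold and $\|U-SUO\|_F=\lambda\sqrt p$. Then $\|O-\phi_SI\|_F\le(\lambda+\epsilon)\sqrt p$. Comparing norms gives $1-\phi_S\le\lambda+\epsilon$, so $\|O-I\|_F\le2(\lambda+\epsilon)\sqrt p$. Restricting the identity $U-SU=(UO^T-SU)+U(I-O^T)$ to the first $m$ rows gives
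$$(1-\epsilon)\sqrt{2\tau k/m}\le\lambda+2\sqrt\tau(\lambda+\epsilon),$$
which implies the claim. ∎

**Lemma 5.** Let $m\ge Cp$, and let $\mathbb E_N$ denote expectation under the uniform law on $\mathrm{St}(m,p)$ tilted by $e^{\langle N,V\rangle}$. Then $\mathbb E_NV=N\,\Omega(N^TN)$ for a matrix function $\Omega$ satisfying $\Omega(0)=I/m$, $0\preceq\Omega\preceq2I/m$, and
$$\|\Omega(S)-\Omega(S')\|_F\le Cm^{-3}\|S-S'\|_F\qquad\text{for }0\preceq S,S'\preceq(m/10)^2I.$$

*Proof.* By invariance, $\mathbb Ee^{\langle N,V\rangle}=z(N^TN)$ for a function $z$ that is smooth on positive definite matrices. Thus $\mathbb E_NV=N\Omega$ with $\Omega=2\nabla\log z$.

To compute $\Omega(S)$, let $N$ be $S^{1/2}$ padded with zero rows, and let $v_i$ be the rows of $V$. For $x,y\in\mathbb R^p$,
$$z(S+xx^T+yy^T)=\mathbb E\exp\big(\langle N,V\rangle+x^Tv_{m-1}+y^Tv_m\big).$$
Compare the terms of degrees $(0,2)$ and $(2,2)$ in $(x,y)$, and extend by linearity. For symmetric $J,J'$ this gives
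$$\Omega(S)=\mathbb E_Nv_mv_m^T,\qquad\nabla^2\log z(S)[J,J']=\tfrac14\operatorname{Cov}_N\big(v_{m-1}^TJv_{m-1},\,v_m^TJ'v_m\big).$$
The first formula extends continuously to singular $S$ and gives $\Omega(0)=I/m$. The last $m-p$ rows are exchangeable and $\sum_iv_iv_i^T=I$, so $\Omega\preceq I/(m-p)$.

By exchangeability, the covariance is unchanged if the two quadratic forms are averaged over two disjoint groups of $\lfloor(m-p)/2\rfloor$ of these rows. The averages have Lipschitz constants $C\|J\|_F/m$ and $C\|J'\|_F/m$. On $SO(m)$, the Hessian of $\langle N,V\rangle$ is at most $\|N\|\le m/10$. By (F3), the covariance is at most $C\|J\|_F\|J'\|_F/m^3$ in absolute value. Integrating along the segment from $S$ to $S'$ finishes the proof. ∎

**Lemma 6.** Let $m\ge Cp$. Let $A,B$ be as in (A.4), with $V,Q$ uniform and any $0<b\le a$. Let $(Q,\mathcal H)$ be independent of $(V,Z_1,Z_2)$. Put $w=b\min\{1,a/m\}$ and $c_0=1/6400$. Then:

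(a) $\mathcal I(Q;A,B)\le\mathcal I(B;A,Q)\le Cpw$.

(b) $\mathcal I(B;A,\mathcal H)\le C+Cw\min\{p,\ w+\mathcal I(Q;\mathcal H)/p\}$.

(c) For $s\le c_0m$, the divergence of the law of $\sqrt s\,V+Z_1$ from that of i.i.d. $N(0,1+s/m)$ entries is at most $C+Cps^4/m^3$.

*Proof.* By (F3), $\mathbb Ee^{\langle J,V\rangle}\le e^{C\|J\|_F^2/m}$ and $\mathbb Ee^{\langle J,Q\rangle}\le e^{C\|J\|_F^2/p}$. For $Q$, apply (F3) on each coset of $SO(p)$ when $p\ge3$, and use boundedness when $p\le2$. The variational formula for divergence then gives, for any observation $\mathcal Y$,
$$\mathbb E\|\mathbb E[V|\mathcal Y]\|_F^2\le\frac Cm\,\mathcal I(V;\mathcal Y),\qquad\mathbb E\|\mathbb E[Q|\mathcal Y]\|_F^2\le\frac Cp\,\mathcal I(Q;\mathcal Y). \tag{B.3}$$

Let $B_u=\sqrt u\,VQ+Z_2$, and suppose $Z_2$ is independent of $(V,Q,\mathcal Y)$. Then $\mathcal I(B;\mathcal Y)=\mathcal I(VQ;B)-\mathcal I(VQ;B\mid\mathcal Y)$. By (F5) and the projection property of conditional expectation, for any functions $\phi_u$,
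$$\mathcal I(B;\mathcal Y)\le\frac12\int_0^b\mathbb E\big\|\mathbb E[VQ\mid B_u,\mathcal Y]-\phi_u(B_u)\big\|_F^2\,du. \tag{B.4}$$

(a) The first inequality holds because $A$ is independent of $Q$. For the second, use (B.4) with $\mathcal Y=(A,Q)$ and $\phi_u=0$. Since $\mathcal I(V;A,B_u,Q)\le ap$, (B.3) bounds the integrand by $\min\{p,Cap/m\}$.

(b) Data processing and (a) give the bound $Cpw$. It remains to prove the bound with $w+\mathcal I(Q;\mathcal H)/p$.

Suppose first that $a>c_0m$. We have $\mathcal I(B;A,\mathcal H)\le\mathcal I(B;V,\mathcal H)$. Apply (B.4) with $\mathcal Y=(V,\mathcal H)$ and $\phi_u=0$. By (B.3) and (F5), the integrand is at most $(C/p)(\mathcal I(Q;\mathcal H)+bp/2)$. This suffices because $b\le w/c_0$.

Now suppose $a\le c_0m$, so that $w=ab/m$. Apply (B.4) with $\mathcal Y=(A,\mathcal H)$ and $\phi_u=\sqrt u\,B_u/m$. The event $\max\{\|A\|,\|B_u\|\}>4\sqrt m$ has probability at most $Ce^{-m/2}$. By Cauchy–Schwarz it contributes at most $Cmpe^{-m/4}\le C$ to the integral, so we work on its complement.

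Given $(A,B_u,Q,\mathcal H)$, the law of $V$ is that of Lemma 5 with $N=N_1+N_2$, where $N_1=\sqrt a\,A$ and $N_2=\sqrt u\,B_uQ^T$. Here $\|N\|\le8\sqrt{am}\le m/10$. Writing $\Omega=\Omega(N^TN)$ and $\Omega_1=\Omega(N_1^TN_1)$,
$$N\Omega Q-\phi_u=N_1\Omega_1Q+N_1(\Omega-\Omega_1)Q+N_2(\Omega-I/m)Q.$$
We have $\|N^TN-N_1^TN_1\|_F\le Cm\sqrt{pab}$ and $\|N^TN\|_F\le Cam\sqrt p$. By Lemma 5, each of the last two terms has squared Frobenius norm at most $Cpba^2/m^3\le C(a/m)w$.

Given $(A,B_u,\mathcal H)$, the first term has conditional mean $N_1\Omega_1\bar Q$, where $\bar Q=\mathbb E[Q\mid A,B_u,\mathcal H]$. Its squared norm is at most $C(a/m)\|\bar Q\|_F^2$. The observations $(A,B_u)$ and $\mathcal H$ are independent given $Q$, so (B.3) and (a) give
$$\mathbb E\|\bar Q\|_F^2\le C\big(w+\mathcal I(Q;\mathcal H)/p\big).$$
Integrating over $u\le b$ proves (b).

(c) Let $A_u=\sqrt u\,V+Z_1$. The two laws have equal second moments, so the divergence is the difference of their differential entropies. By (F5), it is half the integral over $u\le s$ of the difference between the two minimum mean squared errors.

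The Gaussian error equals the error of the best estimator of $V$ of the form $\lambda A_u$. The integrand is therefore at most
$$\mathbb E\|\mathbb E[V|A_u]-\sqrt u\,A_u/m\|_F^2=\mathbb E\|N(\Omega(N^TN)-I/m)\|_F^2,\qquad N=\sqrt u\,A_u.$$
When $\|A_u\|\le4\sqrt m$, Lemma 5 bounds the squared norm by $Cps^3/m^3$. As in (b), the complementary event contributes at most $C$ to the integral. ∎
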